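\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,enumitem,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\def\R{\mathbb{R}} \def\Z{\mathbb{Z}} \def\F{\mathbb{F}}
\def\Dsf{\mathsf{D}} \def\Gsf{\mathsf{G}}
\def\xb{\bm{x}} \def\yb{\bm{y}} \def\zb{\bm{z}}
\def\ub{\bm{u}} \def\vb{\bm{v}} \def\cb{\bm{c}} \def\eb{\bm{e}}
\def\key{\bm{\xi}} \def\xhat{\widehat{\bm{x}}}

\title{Lower Bounds for Multispectral Regularization by Denoising\\
with a Fixed Receptive Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a lower bound for regularization by denoising (RED) when the denoiser is a nonexpansive, shift-invariant black box with a fixed receptive field. For every $\delta>0$ there is a window size, depending only on $\delta$, with the following property. For all large $t$ and all $B\le t$, on a data cube with $B$ bands and size polynomial in $t$, every randomized algorithm that calls the denoiser $t$ times has worst-case normalized residual $\Omega(\sqrt B\,t^{-3/2-\delta})$. The measurement operator is the identity. For $B=t$ the bound matches the $O(1/t)$ rate of Halpern's iteration up to the factor $t^\delta$. For any fixed number of bands it excludes the $O(1/t^2)$ rate available when the denoiser is a gradient, although it does not identify the optimal exponent in that case.
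\end{abstract}

\section{Introduction}

Regularization by denoising (RED) reconstructs an image by balancing the gradient of a data-fidelity term against the residual of a denoiser~\cite{red}. Liu, Sun, and Kamilov~\cite{lsk} applied it to multispectral (MS) imaging, with a convolutional network that acts jointly on space and wavelength. For nonexpansive denoisers they proved that the norm of the RED residual decays as $O(1/\sqrt t)$. They also proposed a variant with Nesterov momentum, supported by experiments. Acceleration of RED has been studied through vector extrapolation~\cite{hong} and for linear denoisers~\cite{sinha}. A general denoiser, however, is not a gradient~\cite{reehorst}, so the theory of accelerated convex minimization does not apply to it.

The best rate for arbitrary nonexpansive maps is known. Halpern's iteration gives $O(1/t)$~\cite{lieder}, and Park and Ryu~\cite{park} proved an exactly matching lower bound for deterministic algorithms (see also~\cite{diak}). This does not settle the question for convolutional denoisers. The hard map of~\cite{park} is affine, and to defeat general algorithms it is hidden by a rotation that destroys locality. An affine convolutional map is identified by two calls, one at zero and one at an impulse. Locality can be exploited for nonlinear maps too. Sparse Jacobians can be estimated from few evaluations~\cite{cpr} or by sparse secant updates~\cite{schubert}, and sums of convex functions of few variables can be minimized with a nearly linear number of sequential local queries~\cite{dong}. Moreover, one call to a convolutional denoiser evaluates the same function of a fixed number of variables at every sample of the cube. One might therefore expect an algorithm that learns this function as it runs to be much faster than Halpern's iteration.

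In this paper, we show that such an algorithm cannot gain any fixed power of $t$ for all window sizes. For every $\delta>0$ we construct three-dimensional (3D) convolutional denoisers, with a window independent of $t$, on which no algorithm beats $t^{-1-\delta}$. These examples use cubes with $t$ bands. When the number of bands is fixed, the same construction gives $t^{-3/2-\delta}$. Both bounds allow randomization, unlimited computation, and $t^{10}$ parallel calls in each of $t$ rounds. The main ingredient is a network of nonexpansive gates of bounded size that carries a signal through a long sequence of secret transformations and retains half of its energy.

\section{Proposed Lower Bound}

\subsection{Inverse Problem Formulation}

An MS cube with $B$ bands is a vector $\xb\in\R^\Omega$, where $\Omega=\Z_n\times\Z_n\times\Z_B$. Boundary conditions are periodic and $\|\cdot\|$ is the Euclidean norm. Given a data-fidelity term $g$, a denoiser $\Dsf$, and a parameter $\tau>0$, RED seeks a zero of
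\[
\Gsf(\xb)=\nabla g(\xb)+\tau(\xb-\Dsf(\xb)).
\]
Our examples use $g(\xb)=\frac12\|\xb-\yb\|^2$, so none of their difficulty comes from the measurement model.

\subsection{Convolutional Denoisers and Algorithms}

We call $\Dsf$ \emph{convolutional with stencil} $W\subseteq\Omega$ if there is one function $F:\R^W\to\R$ such that
\[
\Dsf(\xb)_i=F\big((x_{i+o})_{o\in W}\big)\qquad\text{for all } i\in\Omega .
\]
It has \emph{radius} $w$ if $W\subseteq\{-w,\dots,w\}^3$. For example, a network of $w$ layers of $3\times3\times3$ convolutions and pointwise activations has radius $w$.

A \emph{$t$-round algorithm} knows everything about the problem except $F$. It may also know the distribution from which $F$ is drawn. In each of $t$ rounds it submits at most $t^{10}$ cubes and receives their exact images under $\Dsf$. It then outputs a cube $\xhat$. Its queries and output are arbitrary measurable functions of its random seed and the answers from earlier rounds. This covers every black-box method that makes $t$ denoiser calls.

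\subsection{Complexity Analysis}

We use the three assumptions of~\cite{lsk}, with locality added to the third.

\begin{assumption}\label{a1}
The operator $\Gsf$ has a zero, and all its zeros lie within distance $R_0$ of a given point $\xb^0$.
\end{assumption}

\begin{assumption}\label{a2}
The function $g$ is convex and $\nabla g$ is $L_g$-Lipschitz.
\end{assumption}

\begin{assumption}\label{a3}
The denoiser $\Dsf$ is nonexpansive on $\R^\Omega$ and convolutional with radius $w$.
\end{assumption}

\noindent
We call $\|\Gsf(\xhat)\|/((L_g+2\tau)R_0)$ the \emph{normalized residual}. The theorem of~\cite{lsk}, at its largest step-size, bounds it by $1/\sqrt t$. The proof there shows that $\mathsf I-2\Gsf/(L_g+2\tau)$ is nonexpansive, so Halpern's iteration improves the bound to $1/(t+1)$~\cite{lieder}. If $\Dsf$ is also a gradient, Nesterov's method followed by the method of~\cite{kim} gives $O(1/t^2)$. None of these results uses locality.

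\begin{theorem}\label{thm}
For every $\delta\in(0,1/2]$ there are integers $w$ and $t_0$, depending only on $\delta$, such that the following holds. Let
\[
t\ge t_0,\qquad 1\le B\le t,\qquad
n=\big\lceil t^{3/2+\delta}/\sqrt B\,\big\rceil,\qquad \tau\ge n .
\]
There are $\yb\in\R^\Omega$, $R_0>0$, and a distribution on finitely many denoisers with these properties.
\begin{enumerate}[label=(\alph*)]
\item Assumptions~\ref{a1}--\ref{a3} hold for each denoiser, with $g(\xb)=\frac12\|\xb-\yb\|^2$, $L_g=1$, and $\xb^0=\yb/(1+\tau)$. The zero $\xb^*$ of $\Gsf$ is unique.
\item For every $t$-round algorithm, with probability at least $1-1/t$,
\[
\|\Gsf(\xhat)\|\ \ge\ \|\xhat-\xb^*\|\ \ge\ R_0/8 .
\]
For $\tau=n$, the normalized residual is then at least $\frac1{48}\sqrt B\,t^{-3/2-\delta}$.
\end{enumerate}
The conclusions for $B=t$ also hold on a single-band image of size $n\times nt$, if radius $w$ is replaced by a stencil of at most $(2w+1)^3$ taps that need not be contiguous.
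\end{theorem}

Section~\ref{sec:proof} contains the proof. To interpret the theorem, consider a guarantee $c(w)\,t^{-a}$ on the expected normalized residual, valid for every radius $w$, where $c$ is any function. If the guarantee is to cover all cubes, the largest possible exponent is exactly $a=1$. Halpern's iteration attains it, and the case $B=t$ excludes every larger value. The same is true for single-band images with dilated stencils, when $c$ depends on the number of taps.

If the number of bands is fixed and the window is contiguous, the theorem gives $a\le3/2$. Thus no modification of the momentum in~\cite{lsk}, and no other black-box method, can guarantee the rate $O(1/t^2)$ for all such denoisers. We do not know where in $[1,3/2]$ the best exponent lies in this case.

\section{Overview of the Hard Denoiser}

The denoiser performs one simultaneous update of all the wires of a circuit laid out in the cube. The circuit transforms a known unit vector $\key_0$ successively into secret unit vectors $\key_1,\key_2,\dots\in\R^d$, called keys. The gates that produce $\key_{l+1}$ reveal nothing unless their input is close to a vector determined by $\key_l$. An algorithm therefore learns one key per round. Chains of hidden vectors are standard in parallel lower bounds~\cite{nem,dg}.

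The difficulty is that our gates of bounded size pass on only a fraction of the energy, and a nonexpansive map cannot amplify what remains. We collect the remainder on a scalar \emph{spill} wire. A single spill has forgotten the key. But if $d$ copies of a circuit are driven with amplitudes given by the entries of the key, their $d$ spills reproduce the key, and the computation can be tried again.

Driving the copies requires the map $\key\mapsto\key\otimes\key$. We implement it with gates of bounded size while spilling only about a $1/\sqrt d$ fraction of the energy. The basic gate is a nonlinear analogue of probabilistic quantum cloning~\cite{duan}. Its failures are repaired by a sparse code, as in memories built from unreliable components~\cite{taylor}. The code combines expander codes~\cite{ss} with the distance amplification of~\cite{abnnr}.

Each recursive use of the retry multiplies the number of keys by about $\sqrt d$ and the volume by $d^{3/2}$. A chain of $t$ keys thus occupies volume about $t^3$, which in $B$ bands has diameter about $t^{3/2}/\sqrt B$. A recursive layout of the kind used for integrated circuits~\cite{leis} keeps every signal path close to that length. This is the source of the exponent in Theorem~\ref{thm}.

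\section{Conclusion}

The exponent $1/2$ in the residual bound for multispectral RED can be raised to $1$ and no further, uniformly over window sizes and cubes, even by algorithms designed for convolutional denoisers. Our examples are worst-case constructions. The radius $w$ is a very large constant, and the local function $F$ depends on $t$. The theorem therefore makes no prediction for a particular trained network or for methods that inspect its weights. The best exponent for contiguous windows and a fixed number of bands remains to be determined.

\section{Proof of the Theorem}\label{sec:proof}

We use two published facts. Kirszbraun's theorem~\cite{kirsz} says that a nonexpansive map from a subset of one Euclidean space to another has a nonexpansive extension to the whole space. The second fact is the unique-neighbor property of random biregular bipartite graphs, on which expander codes are based~\cite{ss}.

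\begin{quote}
\textbf{(E)} There are absolute constants $\alpha\in(0,1)$ and $\Delta_0$ such that, for every large even $k$, there are $k/2$ subsets of $\{1,\dots,k\}$, called checks, each of size at most $\Delta_0$, with the following property. Every nonempty set of at most $\alpha k$ indices meets some check in exactly one index.
\end{quote}

Fix $\epsilon\in(0,1/8]$ and a positive integer $J$ such that
\begin{equation}\label{eq:par}
\frac{3/2+42/J}{1-4\epsilon}<\frac32+\delta,
\qquad\text{and set } C=11J .
\end{equation}
Throughout, \emph{bounded}, \emph{large}, and $O(\cdot)$ refer to constants that depend only on $\delta$.

\subsection{Circuits}

A \emph{gate} is a nonexpansive map with a bounded number of real inputs and outputs, which sends zero to zero and has nonnegative outputs. A \emph{circuit} is an acyclic network of gates joined by scalar wires. Each wire is written by at most one gate and read by at most one gate. A run of a circuit is \emph{lossless} if every gate preserves the norm of the input it receives.

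Three kinds of gates always preserve norms: the \emph{relay} $z\mapsto|z|$, the \emph{splitter} $z\mapsto|z|\ub$ for a nonnegative unit vector $\ub$, and the norm gate $\zb\mapsto\|\zb\|$. To \emph{pool} a set of wires means to compute its norm by a binary tree of norm gates.

Let $\ub$ and $\vb$ be nonnegative unit vectors. A circuit \emph{converts $\ub$ into $\vb$ with yield $\pi$} if, for every $a\ge0$, the input $a\ub$ gives a lossless run with output
\[
\big(a\sqrt\pi\,\vb,\ a\sqrt{1-\pi}\big).
\]
The first part is the \emph{main output} and the last wire is the \emph{spill}.

\begin{lemma}\label{lem:gate}
Let $(\ub_i)$ and $(\vb_i)$ be finite families of nonnegative unit vectors of bounded dimensions. Suppose that $\langle\ub_i,\ub_j\rangle\le\theta\le1$ for $i\ne j$, where $\theta\ge0$. Then a single gate converts every $\ub_i$ into $\vb_i$ with yield $1-\theta$.
\end{lemma}

\begin{proof}
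The unit vectors $\vb_i'=(\sqrt{1-\theta}\,\vb_i,\sqrt\theta)$ have inner products at least $\theta$. Hence $a\ub_i\mapsto a\vb_i'$, for $a\ge0$, is nonexpansive on the union of these rays. Extend it by Kirszbraun's theorem and take the entrywise positive part.
\end{proof}

\subsection{Cloning a Key}

\begin{lemma}\label{lem:clone}
There is an increasing geometric progression of powers of $16$, depending only on $\delta$, such that every large term $d$ has the following property. There are $d^C$ unit vectors in $\{0,d^{-1/4}\}^d$, called keys, with pairwise inner products at most $1/2$. One circuit with at most $d^4$ gates converts every key $\key$ into $\key\otimes\key$, with a common yield
\[
\kappa\ge1-\eta,\qquad\text{where }\eta=d^{-1/2+\epsilon}.
\]
\end{lemma}

\begin{proof}
Choose an integer $b\ge3$ with $3/(2b+2)\le\epsilon$, and an integer $\Delta\ge\Delta_0$ with $2^{b+1}(1-\alpha)^\Delta<1$. Put $K_0=4(b+1)C$ and $K=K_0\Delta$. Let $q$ be a power of $4$ with
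\begin{equation}\label{eq:q}
q\ge8^{b+1}\big((\Delta+2)K\big)^b .
\end{equation}
These numbers are bounded. For large even $k$, put $\ell=(b+1)k$ and $d=q^{2\ell}$.

\begin{itemize}[leftmargin=*]
\item \emph{The code.} There are $bk$ lists of $\Delta$ indices from $\{1,\dots,k\}$ such that any $k$ of the lists cover all but at most $\alpha k$ indices. Indeed, independent uniform lists fail with probability at most $2^{bk}2^k(1-\alpha)^{\Delta k}<1$.

A codeword has $\ell$ symbols. The first $k$ are \emph{base symbols} in $\F_q^{K_0}$, which sum to zero on every check in (E). The other $bk$ are the \emph{tuples} of base symbols indexed by the lists. There are at least $q^{K_0k/2}=d^C$ codewords, and we keep exactly $d^C$ of them.

Suppose that at least one and at most $(b-1)k$ symbols are missing. Then some missing symbol is a function of at most $\Delta$ present symbols, by a rule that depends only on which positions are missing. If a missing base symbol occurs in a present tuple, use that tuple. Otherwise at most $\alpha k$ base symbols are missing, because at least $k$ tuples are present. If any base symbol is missing, (E) gives a check that recovers one. If none is missing, any missing tuple can be formed from the base symbols.

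\item \emph{The keys.} A symbol has at most $q^K$ values, so we identify it with a polynomial $f$ over $\F_q$ of degree less than $K$. Let $\eb(f)\in\R^{q^2}$ be $q^{-1/2}$ times the indicator of the graph of $f$. These are unit vectors, and distinct ones have inner product at most $\theta=K/q\le1/2$. The key of the codeword $(f_1,\dots,f_\ell)$ is
\[
\key=\eb(f_1)\otimes\dots\otimes\eb(f_\ell).
\]
Its entries and inner products are as claimed. We call the tensor factors \emph{registers}.

\item \emph{Operations on registers.} Consider wires carrying a nonnegative multiple of a tensor product of registers, and select at most $\Delta$ registers. Fixing the indices of all other registers gives a fiber of bounded dimension. Each fiber is a nonnegative multiple of the product of the selected registers.

Apply a gate from Lemma~\ref{lem:gate} to every fiber. The main outputs form a tensor in which the selected registers are replaced by one or two registers holding prescribed functions of their symbols. The spills form the tensor with the selected registers removed. These two tensors receive the fractions $1-\theta$ and $\theta$ of the squared norm. We regard this as an operation that succeeds with probability $1-\theta$ and otherwise destroys its operands. Applying a norm gate to the fibers erases the selected registers with certainty.

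A finite decision tree of such operations, branching only on success and failure, is therefore a circuit. On an input of norm $a$, a node reached with probability $P$ carries $a\sqrt P$ times the product of its current registers. The run is lossless, and $P$ does not depend on the codeword.

\item \emph{The procedure.} Start with the original codeword and build a second copy by \emph{trials}. If a symbol of the original is missing, the target of the trial is a missing symbol computable from at most $\Delta$ present symbols of the original. Otherwise the target is the next symbol of the second copy, computed from the corresponding original symbol. Duplicate the required registers one at a time, and then convert the duplicates jointly into the target. At the first failure, erase any remaining duplicates and end the trial.

Conditionally on the past, a trial fails with probability at most $(\Delta+1)\theta$. A failed trial destroys at most one register of the original and none of the second copy. Stop when both copies are complete, or give up once $(b-1)k$ trials have failed. Until then a target exists, by the first step. Every success extends the second copy or repairs an earlier failure, so there are at most $3\ell$ trials. By~\eqref{eq:q}, the probability of giving up is at most
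\[
2^{3\ell}\big((\Delta+1)K/q\big)^{(b-1)k}
\le q^{-(b-2)k}=d^{-1/2+3/(2b+2)}\le\eta .
\]

\item \emph{The output.} Each successful leaf carries a nonnegative multiple of $\key\otimes\key$. Pool these leaves entrywise, and pool all wires of the other leaves into the spill. This is the required conversion. A trial has at most $\Delta+2$ outcomes and a bounded number of operations, so the tree has $O((\Delta+2)^{3\ell})=O(d)$ nodes. A node has at most $2\ell+\Delta$ registers and hence $O(d^2)$ wires. The number of gates is $O(d^3)$, which is at most $d^4$ for large $d$.\qedhere
\end{itemize}
\end{proof}

\subsection{Hiding the Next Key}

\begin{lemma}\label{lem:lock}
For large $d$ and any keys $\key,\key'$, a circuit with $O(d)$ gates converts $\key$ into $\key'$ with yield $\pi_0=d^{-1/2}\sin^2(1/d)\ge d^{-3}$. Only $d$ of its gates, called locks, depend on $(\key,\key')$, and its wiring does not. For each fixed input $\zb$, there is at most one value of $\key$ for which a lock can return anything other than $(0,\|\zb\|)$.
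\end{lemma}

\begin{proof}
Put $p=5C$. Pass input wire $i$ through a splitter with vector $\ub_i\in\R^{p+1}$, and pool the results entrywise over $i$. The input $a\key$ becomes $a\vb_{\key}$, where $\vb_{\key}$ is the nonnegative unit vector with
\[
\vb_{\key}(j)^2=\sum_{i=1}^d\xi_i^2\,\ub_i(j)^2 .
\]
We can choose the $\ub_i$ so that the angles between the vectors $\vb_{\key}$ of distinct keys exceed $2/d$. Draw the numbers $\ub_i(j)^2$, for $j\le p$, independently and uniformly from $[0,1/p]$, and use the last coordinate to normalize. The squares of two distinct keys differ by $d^{-1/2}$ at some index $i$. Condition on all splitters other than this one. For each $j\le p$, independently, the two values of $\vb(j)^2$ differ by at most $4/d$ with probability at most $8p/\sqrt d$. An angle of at most $2/d$ implies all $p$ of these events. Since $d^{2C}(8p/\sqrt d)^p<1$ for large $d$, a suitable choice exists. Fix it.

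Use binary trees of equal splitters to make $d$ copies of $a\vb_{\key}/\sqrt d$. Send copy $i$ to the lock
\[
\zb\mapsto\|\zb\|\big(\sin\vartheta_i(\zb),\cos\vartheta_i(\zb)\big),\qquad
\vartheta_i(\zb)=\begin{cases}
\max\{0,\,1/d-\angle(\zb,\vb_{\key})\}&\text{if }\xi'_i\neq0,\\
0&\text{if }\xi'_i=0,
\end{cases}
\]
with zero sent to zero. This map preserves norms and does not increase angles, so it is nonexpansive. The first outputs of the $d$ locks form the vector $a\,d^{-1/4}\sin(1/d)\,\key'$. Pool the second outputs into the spill. Finally, a nonzero $\zb$ is within angle $1/d$ of $\vb_{\key}$ for at most one key.
\end{proof}

\subsection{Recycling the Spill}

Put $M=\lfloor d^{1/2-2\epsilon}\rfloor$, and take the smallest $d$ in the progression for which $M^J>t$. For large $t$, this $d$ is large and satisfies
\begin{equation}\label{eq:d}
d^{J/2}>t,\qquad d=O\big(t^{2/(J(1-4\epsilon))}\big).
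\end{equation}
Fix a key $\key_0$, and draw $\key_1,\dots,\key_{M^J}$ independently and uniformly from the keys.

\begin{itemize}[leftmargin=*]
\item \emph{Attempts.} Suppose that a circuit $\mathcal C$ converts a key $\key$ into a key $\key'$ with yield $\pi$. An \emph{attempt} consists of a cloning circuit followed by $d$ copies of $\mathcal C$. Row $i$ of the cloned tensor is the input of copy $i$. On input $a\key$, that row equals $a\sqrt\kappa\,\xi_i\key$, so copy $i$ returns
\[
\big(a\sqrt{\kappa\pi}\,\xi_i\key',\ a\sqrt{\kappa(1-\pi)}\,\xi_i\big).
\]
The $d$ spills together form the vector $a\sqrt{\kappa(1-\pi)}\,\key$, which is a valid input for another attempt.

\item \emph{Segments.} A \emph{segment} chains $r$ attempts in this way. Its main output is the entrywise pool of the main outputs of all $rd$ copies of $\mathcal C$. Its spill is the pool of the last spill vector and the spills of the cloning circuits. Since $\sum_i\xi_i^2=1$, the segment converts $\key$ into $\key'$ with yield
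\begin{equation}\label{eq:yield}
\pi^+=\kappa\pi\sum_{i=0}^{r-1}\big(\kappa(1-\pi)\big)^i .
\end{equation}
We need two estimates. First let $r=\sqrt d$. The right side increases with $\kappa\ge1-\eta$, and $(1-\eta)^r\le\exp(-d^\epsilon)$. For large $d$ this gives
\begin{equation}\label{eq:boost}
\pi^+\ge\frac{0.9\,\pi}{\pi+\eta}\ge\min\{1/2,\ d^{1/4}\pi\}.
\end{equation}
Second, let $r=\log_2d$ and $\pi\ge1/2$. The squared input norm at least halves from one attempt to the next. Adding up the spills gives
\begin{equation}\label{eq:keep}
1-\pi^+\le2\eta+2^{-r}\le3\eta .
\end{equation}

\item \emph{Modules.} A module of level $0$ is the circuit of Lemma~\ref{lem:lock} for a pair $(\key_l,\key_{l+1})$. For $1\le j\le12$, a module of level $j$ is one segment with $r=\sqrt d$, built on a module of level $j-1$. By~\eqref{eq:boost} and $\pi_0\ge d^{-3}$, the yield at level $12$ is at least $1/2$.

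For $12<j\le J+12$, a module of level $j$ consists of $M$ segments in series, each with $r=\log_2d$, whose spills are pooled. The segments are built on modules of level $j-1$ for consecutive stretches of the key sequence. The module thus converts $\key_l$ into $\key_{l+M^{j-12}}$. By induction and~\eqref{eq:keep}, its yield is at least $1-3M\eta\ge1/2$.

The top module converts $\key_0$ into $\key_{M^J}$ with a yield $\pi_*\ge1/2$ that does not depend on the keys. Only its locks depend on the keys. Every module of positive level has at most $\sqrt d$ attempts, and hence at most $d^{3/2}$ immediate submodules. A directed path visits at most $\sqrt d$ of them, each once. Call the gates of a module outside its submodules its \emph{own} gates. There are at most $d^5$ own gates, and at most $d^5$ wires touch them.
\end{itemize}

\subsection{Placing the Circuit in the Cube}

Put $T=\lceil d^{3J/4+21}/\sqrt B\rceil$. By~\eqref{eq:par} and~\eqref{eq:d},
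\begin{equation}\label{eq:T}
T/n\to0\quad\text{as }t\to\infty,\text{ uniformly in }1\le B\le t .
\end{equation}
We now insert relays, which do not change nonnegative signals. No choice below depends on the keys.

\begin{itemize}[leftmargin=*]
\item \emph{Coarse layout.} Let $j_0$ be the largest integer with $d^{j_0/2}\le B$. By~\eqref{eq:d}, $j_0<J$. Give each module of level $0$ one cell of a 3D grid. For $1\le j\le j_0$, form the box of a level-$j$ module as a $\sqrt d\times\sqrt d\times\sqrt d$ array of boxes of level $j-1$. For $j>j_0$, use a $d^{3/4}\times d^{3/4}\times1$ array. Either array has room for all immediate submodules. The spectral side never exceeds $B$, and the spatial sides $\sigma_j$ satisfy
\[
\sigma_j\ge\sqrt d\,\sigma_{j-1},\qquad
\sigma_{J+12}=d^{3(J+12)/4-j_0/4}\le d^{3J/4+37/4}/\sqrt B .
\]
Place the own gates of each module in a corner cell of its box. Assign each wire between two gates to the smallest module containing both. The wire touches an own gate of that module. Lead it along a shortest grid path in the module's box, with a relay in every intermediate cell. At level $j$ this replaces it by at most $3\sigma_j$ wires.

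A cell belongs to at most one box of each level, so it now holds at most $2(J+13)d^5\le m:=d^6$ gates. Let $T_j$ be the largest number of wires on a directed path internal to a module of level $j$. Then $T_0\le d^5$ and $T_j\le\sqrt d\,T_{j-1}+3d^5\sigma_j$. Therefore $T_j\le3(j+1)d^5\sigma_j$.

\item \emph{Fine layout.} Replace each cell by an $m\times m$ square of sites in the same band, and put its gates at distinct diagonal sites. Every wire between gates joins equal or adjacent cells. Route it along the first axis, then the second, then the third, with a relay at every intermediate site. This replaces it by at most $3m$ wires.

If a route passes through a site, one of its end gates lies in the same or a neighboring cell and shares the first or second coordinate of that site. There are only boundedly many such gates, and each has boundedly many wires. Hence every site holds a bounded number of gates. Every directed path now has at most $3mT_{J+12}+2\le T$ wires, and the spatial side is $m\sigma_{J+12}\le T$.

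\item \emph{The tail.} Extend each of the $d$ main output wires by $T$ relays along the first axis. The gates writing these outputs lie on the diagonal of one cell, so the number of gates per site stays bounded. We call the $dT$ new wires the \emph{tail}.

Finally, replace each site by a bounded square of samples in the same band. Store every wire in a separate sample at the site of the gate that writes it. Store an input wire at the site of the gate that reads it. By~\eqref{eq:T}, the layout fits in $\Omega$ without wrapping around. The wires of any gate lie within a bounded distance $w$ of one another, and every directed path has at most $2T$ wires.
\end{itemize}

\subsection{From the Circuit to a Convolutional Denoiser}

\begin{itemize}[leftmargin=*]
\item \emph{The simultaneous update.} Define $\Phi:\R^\Omega\to\R^\Omega$ by applying every gate once to the values stored on its input wires and writing the results on its output wires. Samples written by no gate are set to zero. Different gates have disjoint inputs and disjoint outputs, so $\Phi$ is nonexpansive. Also $\Phi\ge0$, $\Phi(0)=0$, and $\Phi(\zb)_i=\phi_i((z_{i+o})_{o\in W})$ for suitable functions $\phi_i$, where $W=\{-w,\dots,w\}^3$.

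Let $\ub$ equal $\key_0$ on the input wires and zero elsewhere, and put $\Psi(\zb)=\ub+\Phi(\zb)$. From any starting point, $2T$ iterations of $\Psi$ produce the vector $\bar\zb$ of wire values in the run on $\key_0$. This run is lossless. The squared wire values therefore form a flow of total value one, which decomposes into paths of at most $2T$ wires. Thus $\|\bar\zb\|^2\le2T$. The tail of $\bar\zb$ consists of $T$ copies of $\sqrt{\pi_*}\,\key_{M^J}$.

\item \emph{Damping.} Let $\zb^*\ge0$ be the fixed point of the contraction $\zb\mapsto\ub+\frac{\tau}{1+\tau}\Phi(\zb)$. By~\eqref{eq:T}, we may assume $\tau\ge40T$. Since $\Psi$ is nonexpansive and $\Psi^{2T}(\zb^*)=\bar\zb$,
\[
\|\zb^*-\bar\zb\|\le2T\|\zb^*-\Psi(\zb^*)\|
=\frac{2T}{1+\tau}\|\Phi(\zb^*)\|\le\frac{\|\zb^*\|}{20}.
\]
With $R_0=2\sqrt T$, it follows that
\begin{equation}\label{eq:close}
\|\zb^*\|\le R_0,\qquad \|\zb^*-\bar\zb\|\le\sqrt T/10 .
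\end{equation}

\item \emph{Shift invariance.} Choose $\cb\in\R^\Omega$ whose entries are distinct integer multiples of $2R_0$. Put $\chi(s)=\max\{0,\min\{s,2R_0-s\}\}$. For $h,i\in\Omega$, define
\begin{equation}\label{eq:D}
\zb^h(\xb)_i=\chi(x_{i+h}-c_i),\qquad
\Dsf(\xb)_i=\max_{h\in\Omega}\Phi\big(\zb^h(\xb)\big)_{i-h}.
\end{equation}
Substituting $j=i-h$ gives
\[
\Dsf(\xb)_i=\max_{j\in\Omega}\ \phi_j\Big(\big(\chi(x_{i+o}-c_{j+o})\big)_{o\in W}\Big).
\]
This is the same function of $(x_{i+o})_{o\in W}$ for every $i$. Hence $\Dsf$ is convolutional with radius $w$.

The functions $\chi(\cdot-c_j)$ are $1$-Lipschitz, and their supports have disjoint interiors. Thus $\sum_j|\chi(s-c_j)-\chi(s'-c_j)|\le|s-s'|$ for all real $s,s'$. Consequently,
\begin{align*}
\|\Dsf(\xb)-\Dsf(\xb')\|^2
&\le\sum_h\|\Phi(\zb^h(\xb))-\Phi(\zb^h(\xb'))\|^2\\
&\le\sum_{i,j}|\chi(x_i-c_j)-\chi(x'_i-c_j)|^2\le\|\xb-\xb'\|^2 .
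\end{align*}

\item \emph{The solution.} If all entries of $\zb$ lie in $[0,R_0]$, then $\zb^0(\cb+\zb)=\zb$ and $\zb^h(\cb+\zb)=0$ for $h\ne0$. Hence $\Dsf(\cb+\zb)=\Phi(\zb)$. Set $\yb=(1+\tau)(\cb+\ub)$, which does not depend on the random keys. For $\xb^*=\cb+\zb^*$ we obtain
\[
\Gsf(\xb^*)=(1+\tau)(\zb^*-\ub)-\tau\Phi(\zb^*)=0,\qquad
\|\xb^*-\xb^0\|=\|\zb^*-\ub\|\le\|\Phi(\zb^*)\|\le R_0 .
\]
Because $\Dsf$ is nonexpansive, $\langle\Gsf(\xb),\xb-\xb^*\rangle\ge\|\xb-\xb^*\|^2$ for every $\xb$. The zero is therefore unique, and $\|\Gsf(\xb)\|\ge\|\xb-\xb^*\|$. This proves (a) and the first inequality in (b).
\end{itemize}

\subsection{One Key per Round}

\begin{itemize}[leftmargin=*]
\item \emph{A reference run.} Fix the algorithm's random seed. For $1\le k\le t$, define $\Dsf_k$ by~\eqref{eq:D} after replacing the locks for all pairs $(\key_l,\key_{l+1})$ with $l\ge k$ by the map $\zb\mapsto(0,\|\zb\|)$. Then $\Dsf_k$ depends only on $\key_0,\dots,\key_k$. In the \emph{reference run}, round $k$ is answered by $\Dsf_k$. The queries of that round are independent of every $\key_l$ with $l\ge k$. The final output is independent of $\key_{M^J}$, because $M^J>t$.

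\item \emph{The two runs agree.} Evaluating~\eqref{eq:D} at a query $\xb$ involves at most $|\Omega|^2$ lock evaluations. The input of each is a fixed subvector of some $\zb^h(\xb)$, so it depends only on $\xb$. Let $\xb$ be a query in round $k$ of the reference run. By Lemma~\ref{lem:lock}, each evaluation of a lock with $l\ge k$ differs from its replacement with probability at most $d^{-C}$. If no such difference occurs in any round, induction on the rounds shows that the true run equals the reference run. The runs thus differ with probability at most $t^{11}|\Omega|^2d^{-C}$.

\item \emph{The tail is missed.} Distinct keys are at distance at least $1$. Distinct values of $\key_{M^J}$ therefore give tails of $\bar\zb$ at distance at least $\sqrt{T/2}$. For the output $\xhat$ of the reference run, the tail of $\xhat-\cb$ is at distance less than $\sqrt{T/8}$ from at most one of them. By independence and~\eqref{eq:close}, except with probability $d^{-C}$,
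\[
\|\xhat-\xb^*\|\ge\sqrt{T/8}-\sqrt T/10\ge\sqrt T/4=R_0/8 .
\]
We have $|\Omega|=n^2B\le4t^4$, and $d^C>t^{22}$ by~\eqref{eq:d}. The total exceptional probability is at most $(16t^{19}+1)t^{-22}\le1/t$. Averaging over the seed proves the second inequality in (b). For $\tau=n$, the bound on the normalized residual follows from $L_g+2\tau\le3n\le6t^{3/2+\delta}/\sqrt B$.

\item \emph{Dilated stencils.} For the last assertion, take $B=t$ and move sample $(i_1,i_2,i_3)$ of the layout to $(i_1,i_2+ni_3)\in\Z_n\times\Z_{nt}$. The layout does not wrap around, so $\Phi$ now has the stencil
\[
\{(o_1,o_2+no_3):\ |o_1|,|o_2|,|o_3|\le w\}.
\]
Define $\Dsf$ by~\eqref{eq:D} with the shifts of this new domain. The number of samples is unchanged, and the remaining arguments apply as written.\hfill$\square$
\end{itemize}

\end{document}
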